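# Ballooning Bandits When the Best Arm Is Recent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a ballooning multi-armed bandit, a new arm may arrive in every round, and regret is measured against the best available arm. Ghalme, Dhamal, Jain, Gujar and Narahari obtained sub-linear regret by assuming that the best arm is probably among the *oldest*. We ask how much of their result survives under other orderings, and we solve the case in which the best available arm is probably among the *newest*. Suppose that it lies outside the $s$ newest arms with probability at most $G(s)$, where $G(1)$ is bounded away from zero. Up to constants, the minimax regret over $T$ rounds is then
$$\min_{1\le k\le T}\Big\{\sqrt{kT}+\frac Tk\sum_{s=0}^{k-1}G(s)\Big\}.$$
We deduce that their sub-Pareto bound $O(T^{(1+\beta)/(1+2\beta)})$ extends to all orderings exactly when $\beta<1$, and that the extended bound cannot be improved. We also show that not knowing $\beta$ costs a factor $\Theta(T^{1/36})$. Finally, we characterize the assumptions on the arrival times of record arms that permit sub-linear regret.

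## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees a noisy reward. The Moss algorithm attains the optimal worst-case regret $O(\sqrt{KT})$ [2]. Ghalme et al. [1] introduced ballooning bandits (BL-MAB), in which arms keep arriving and $K$ may equal $T$. They showed that the regret is linear in general. They also proposed BL-Moss, which runs Moss on the first $k$ arms. If the best arm arrives after round $s$ with probability at most $G(s)$, its regret is
$$O\big(\sqrt{kT}+TG(k)\big).\tag{1}$$

Their assumption is a hint about where the best arm stands in a list. To see why the choice of list matters, suppose that in every round one of the two newest arms is best. This looks like a very strong hint. Yet BL-Moss can have linear regret, because it ignores late arrivals. So can the rule that always pulls the newest arm, because every second arm may be worthless. The hint moves on long before the learner can tell its two candidates apart.

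### 1.1 Motivation

Early arrival is a natural assumption on the question-and-answer sites considered in [1]. Elsewhere, new options are made by revising old ones, as with model checkpoints, prompts and versions of a web page. Many revisions fail, but the best version so far is seldom very old. A platform choosing among them should be able to use this fact without any model of the qualities themselves.

### 1.2 Our Contributions

- We determine the minimax regret under a recency assumption with any tail $G$. The lower bound (Theorem 1) and upper bound (Theorem 3) differ by at most a universal constant divided by $G(1)$. The table gives the consequences for the tails studied in [1].

| Tail $G(s)$ | Best arm is early: upper bound of [1] | Best arm is recent: minimax regret |
|---|---|---|
| $e^{-\lambda s}$, $1/T\le\lambda\le1$ | $O(\sqrt{T\log(2\lambda T)/\lambda})$ | $\Theta((T^2/\lambda)^{1/3})$ |
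| $s^{-\beta}$, $\beta>1$ | $O(T^{(1+\beta)/(1+2\beta)})$ | $\Theta(T^{2/3})$ |
| $s^{-1}$ | $O(T^{2/3})$ | $\Theta((T^2\log T)^{1/3})$ |
| $s^{-\beta}$, $\beta<1$ | $O(T^{(1+\beta)/(1+2\beta)})$ | $\Theta(T^{(1+\beta)/(1+2\beta)})$ |

- The upper bound is attained by RH-Moss, an index policy that gives each arriving arm a random handicap. We prove a bound for it that holds on every BL-MAB instance and has no logarithmic factors (Theorem 2).
- We find the optimal cost of not knowing $\beta$ (Theorem 4).
- For $\beta\ne1$, we show that no ordering is harder than newest-first (Theorem 5).
- We give a necessary and sufficient condition on the record times for sub-linear regret (Theorem 6).

Our lower bounds limit how far the guarantees of [1] can be extended. They do not say that BL-Moss is optimal under its original assumption.

Section 2 gives the model and Section 3 the lower bound. Section 4 collects tools for the algorithm, which is analyzed in Section 5. Section 6 contains the extensions. Sections 7 and 8 discuss related work and open questions.

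## 2 The Model

Arm $j$ arrives at the start of round $j$ and stays available. Its rewards are independent draws from an unknown distribution on $[0,1]$, whose mean $q_j$ is its *quality*. Put $m_t=\max_{j\le t}q_j$, with $m_t=0$ for $t\le0$ and $m_t=m_T$ for $t>T$. An algorithm $A$ pulls an arm $i_t\le t$ in round $t$. Its regret on an instance $\mathcal I$ is
$$\mathcal R_A(T,\mathcal I)=\mathbb E\sum_{t=1}^T(m_t-q_{i_t}).$$

Call arm $j$ a *record* if $q_j=m_j$. The latest record is always a best available arm. Its position in the newest-first list is
$$X_t=t+1-\max\{j\le t: j\text{ is a record}\}.$$

A *tail* is a nonincreasing function $G:\{0,1,\dots\}\to[0,1]$ with $G(0)=1$. As in [1], the instance is drawn at random before play begins.

**Recency assumption.** *For all $t$ and $s$, $\mathbb P(X_t>s)\le G(s)$.*

Nothing else is assumed. In particular, the qualities may depend on one another arbitrarily. Let $\mathcal R_A(T,G)$ be the supremum of the expected regret over laws satisfying the assumption, and let $\mathcal R^*(T,G)=\inf_A\mathcal R_A(T,G)$. With $k$ ranging over integers, define
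$$\bar G(k)=\frac1k\sum_{s=0}^{k-1}G(s),\qquad \Gamma=\Gamma(T,G)=\min_{1\le k\le T}\big\{\sqrt{kT}+T\bar G(k)\big\}.$$
Thus $\Gamma$ is the optimized bound (1), with $G$ replaced by its running average. Using $\bar G(k)\ge1/k$ on one side and $k=1$ on the other gives
$$T^{2/3}\le\Gamma\le2T.\tag{2}$$

## 3 Lower Bound on Regret

**Theorem 1.** *For every tail $G$ and every $T\ge8$,*
$$\mathcal R^*(T,G)\ge2^{-14}\,G(1)\,\Gamma(T,G).$$
*This holds even for Bernoulli rewards.*

We split time into blocks, as Besbes et al. [4] do, and use unequal gaps within a block, as Lattimore [3] does. The difficulty is that a single good arm cannot be hidden for long: the assumption forces equally good arms to follow it. We therefore hide whole arithmetic progressions of arms, with many periods interleaved. Their frequencies follow the square-root rule of broadcast scheduling [5].

*Proof.* We may assume $G(1)=1$. If $0<G(1)<1$, put $G'(s)=G(s)/G(1)$ for $s\ge1$. Use the hard law for $G'$ with probability $G(1)$, and otherwise make all arms identical. This law obeys $G$, and $\Gamma(T,G')\ge\Gamma(T,G)$.

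A *design* consists of an integer $L\le T$ and a nonempty list of classes $v=1,\dots,n$. Class $v$ has a period $s_v$, which is a power of two, and a probability $p_v$. We require
$$\sum_v\frac1{s_v}\le\frac12,\quad \sum_vp_v\le\frac12,\quad 2s_v\le L,\quad Lp_v\ge1,\quad \sum_{v:s_v>u}p_v\le G(u)\ \ (u\ge2).\tag{3}$$
Put $\sigma=\sum_v\sqrt{p_v}$. Steps 1 and 2 show that every design gives
$$\mathcal R^*(T,G)\ge\frac1{256}\min\Big\{\frac{T\sigma}{\sqrt L},\,L\Big\}.\tag{4}$$
Step 3 chooses the design.

**Step 1: The instance.** Give each class $v$ an even residue modulo $s_v$, so that the resulting progressions are disjoint. This can be done greedily in increasing order of period. When $v$ is reached, the odd numbers and the earlier progressions form an $s_v$-periodic set of density less than one, so some residue is free.

Let
$$\Delta_v=\frac1{8\sqrt{Lp_v}}\le\frac18,\qquad \Delta_0=0,\qquad p_0=1-\sum_{v\ge1}p_v.$$
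Use $J=\min\{\lfloor T/L\rfloor,\lceil\sqrt L/\sigma\rceil\}$ consecutive blocks, each with positions $1,\dots,L$. Draw $V_1,\dots,V_J$ independently, with $\mathbb P(V_b=v)=p_v$ for $v\ge0$.

Block $b$ has a level $\ell_b$, starting from $\ell_1=3/8$. It is *active* if $\ell_b\le5/8$. In an active block:

- arms at positions of class $v$ have quality $\ell_b+\Delta_v$ if $V_b=v$, and $\ell_b-\Delta_v$ otherwise;
- all other arms have quality $\ell_b$;
- the next level is $\ell_{b+1}=\ell_b+\Delta_{V_b}$.

In inactive blocks, and after block $J$, the level stays fixed and every arm has quality equal to it. All qualities lie in $[1/4,3/4]$, and no arm before block $b$ has quality above $\ell_b$.

Outside active blocks, $X_t=1$. In an active block, every odd position is a record until a raised arm appears. From then on, every raised arm is a record. Hence $X_t\le2$ if $V_b=0$, and $X_t\le s_v$ if $V_b=v$. The recency assumption follows from (3) and $G(1)=1$.

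**Step 2: The regret of a block.**

**Claim 1.** *Given the earlier $V$'s and the earlier play, an active block has expected regret at least $\sigma\sqrt L/64$.*

*Proof.* Let $\mathbb P_v$ be the law of the play in the block when $V_b=v$. Let $N_v$ count the pulls, during the block, of its class-$v$ arms.

Under $\mathbb P_0$, the regret is at least $\sum_v\Delta_vN_v$. Under $\mathbb P_v$, a raised arm is available for at least $L/2$ rounds, and every arm that is not raised is worse by at least $\Delta_v$. The expected regret is therefore at least $\sum_{v\ge1}\rho_v$, where
$$\rho_v=p_0\Delta_v\mathbb E_0N_v+p_v\Delta_v\frac L4\,\mathbb P_v(N_v<L/4).$$
The divergence decomposition [6, Lemma 15.1] and the inequality $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\mathrm{kl}(\ell_b-\Delta_v,\ell_b+\Delta_v)\,\mathbb E_0N_v\le\tfrac{64}3\Delta_v^2\,\mathbb E_0N_v.$$
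If the right side exceeds $1/2$, then $p_0\ge1/2$ gives $\rho_v\ge3/(256\Delta_v)=\frac3{32}\sqrt{Lp_v}$.

Otherwise, Pinsker's inequality gives
$$\mathbb P_0(N_v\ge L/4)+\mathbb P_v(N_v<L/4)\ge\tfrac12.$$
Since $p_0\ge p_v$, Markov's inequality yields $\rho_v\ge p_v\Delta_vL/8=\sqrt{Lp_v}/64$. Summing over $v$ proves the claim. ∎

For $b\le J$, we have $\mathbb E[\ell_b-3/8]\le(J-1)\sigma/(8\sqrt L)\le1/8$. So each block is active with probability at least $1/2$. The total regret is at least $J\sigma\sqrt L/128$, which implies (4).

**Step 3: The design.** If $\Gamma\le16T^{2/3}$, take one class with $s_1=2$ and $p_1=1/2$, and let $L=\lceil T^{2/3}\rceil$. The bound (4) is then at least $T^{2/3}/512\ge2^{-13}\Gamma$.

Otherwise, put
$$k=\Big\lfloor\frac{\Gamma^2}{16T}\Big\rfloor,\qquad L=\lceil\Gamma/2\rceil,\qquad M=k\bar G(k).$$
By (2), $\Gamma^2/(32T)\le k\le T$ and $2k\le L\le\min\{T,\Gamma\}$. Since $\sqrt{kT}\le\Gamma/4$, the definition of $\Gamma$ forces
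$$M\ge\frac{k\Gamma}{2T}\ge\frac{\Gamma^3}{64T^2}>64.\tag{5}$$

Let $Z\in\{1,\dots,k\}$ satisfy $\mathbb P(Z>s)=G(s)$ for $s<k$, so that $\mathbb EZ=M$. Define
$$\gamma_i=\mathbb P(2^i\le Z<2^{i+1}),\qquad M'=\sum_{i\ge3}2^i\gamma_i\ge M/2-4\ge M/4.$$
For each $i\ge3$, take $n_i=\lfloor4^i\gamma_i/(2M')\rfloor$ classes with period $2^i$ and probability $M'/4^i$ each.

The classes of period $2^i$ have total probability at most $\gamma_i/2$. This gives the second and fifth conditions in (3). All periods are at most $k$, which gives the third. The fourth follows from (5), since $Lp_v\ge LM'/k^2\ge\Gamma^2/(16Tk)\ge1$. For the first,
$$\frac14=\frac12-\sum_{i\ge3}2^{-i}\le\sum_{i\ge3}n_i2^{-i}\le\frac12.$$
The left inequality and (5) also give
$$\sigma=\sqrt{M'}\sum_in_i2^{-i}\ge\frac{\sqrt M}8\ge\frac{\Gamma^{3/2}}{64T}.$$
Thus $T\sigma/\sqrt L\ge\Gamma/64$, and (4) is at least $2^{-14}\Gamma$. ∎

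## 4 Preliminaries

### 4.1 Two Inequalities

**Property 1** (Hoeffding [7]). *Let $S_n$ be the centered sum of the first $n$ terms of an independent $[0,1]$-valued sequence. For $a>0$, $\mathbb P(\max_{n\le N}S_n\ge a)\le e^{-2a^2/N}$. The same holds for $-S_n$.*

**Property 2.** *If $(a_t)_{t\in\mathbb Z}$ is nondecreasing with values in $[0,1]$, then $\sum_{t=1}^T(a_t-a_{t-w})\le w$ for every integer $w\ge1$.*

Property 2 holds because each increment of the sequence is counted at most $w$ times.

### 4.2 MAB Algorithms

Write $\log^+z=\max\{0,\log z\}$ and
$$c(n,\epsilon)=\sqrt{\frac1n\log^+\frac1{n\epsilon^2}}.$$
Moss adds the bonus $c(n,\sqrt{K/T})$ to the empirical mean of an arm pulled $n$ times. Lattimore's *Unbalanced Moss* uses a bonus of this form with a separate $\epsilon$ for each arm, and subtracts that $\epsilon$ from the index. Its guarantee is needed only in Section 6.

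**Property 3** (Lattimore [3]). *Consider $K$ fixed arms with rewards in $[0,1]$ and horizon $L$. Let $B_1,\dots,B_K\in(0,L]$ satisfy $B_i\ge\min\{L,\sum_{j\ne i}L/B_j\}$. Then Unbalanced Moss has expected regret at most $252B_i$ relative to arm $i$, for every $i$.*

## 5 The RH-Moss Algorithm and Regret Analysis

### 5.1 The RH-Moss Algorithm

We use the form of Lattimore's index, but draw its parameters independently and uniformly, in the spirit of following the perturbed leader [8]. Most arms get a large handicap and are unlikely to be pulled. A few get a small handicap and are tested thoroughly. Let $\hat q_{j,n}$ be the mean of the first $n$ rewards of arm $j$.

> **Algorithm 1: RH-Moss with parameter $\eta\in(0,1]$.** In each round $t$:
>
> 1. Draw a handicap $\epsilon_t$ uniformly from $(0,1/\eta)$. Give the new arm the index $U_t(0)=1-\epsilon_t$.
> 2. Pull an available arm with the largest current index.
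> 3. If this was the $n$th pull of arm $j$, change its index to
> $$U_j(n)=\min\{U_j(n-1),\ \hat q_{j,n}+c(n,\epsilon_j)-\epsilon_j\}.$$

### 5.2 Regret Analysis of RH-Moss

Fix an instance, and draw an infinite sequence of rewards for each arm in advance. The sequences $U_j(\cdot)$ are then nonincreasing and independent across arms.

Call arm $j$ *reliable* if $U_j(n)\ge q_j-4\epsilon_j$ for all $n$. Let
$$Y_j(x)=\#\{n\ge0:U_j(n)>q_j+x\}.$$
Arm $j$ is pulled at most $Y_j(x)$ times while its index exceeds $q_j+x$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Given its handicap, an arm is reliable with probability at least $1/2$.*

**Lemma 2.** *For $0<x\le1$, $\mathbb EY_j(x)\le12\eta/x$ and $\mathbb EY_j(x)^2\le289\eta/x^3$.*

Let $\Delta_t^{(r)}$ be the difference between $m_t$ and the $r$th largest of $q_1,\dots,q_t$. Put
$$\phi_t=\min\Big\{1,\ \min_{1\le r\le t}\Big(\Delta_t^{(r)}+\frac1{\eta r}\Big)\Big\}.$$

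**Theorem 2.** *If $T^{-1/3}\le\eta\le1$, then on every instance $\mathcal I$,*
$$\mathcal R_{\text{RH-Moss}}(T,\mathcal I)\le1500\,\eta T+32\sum_{t=1}^T\phi_t.$$

By Lemma 2, testing an arm at any one fixed gap costs $O(\eta)$. However, an arm's gap can grow while it waits to be pulled, and summing over all gap scales would lose a logarithm. We avoid this loss by showing that long waits are rare.

*Proof.* Let $g_t=m_t-q_{i_t}$ and
$$D_t=\min\{m_t-q_i+4\epsilon_i: i\le t,\ i\text{ reliable}\},$$
with $\min\emptyset=\infty$. The arm pulled in round $t$ has index at least $m_t-D_t$.

First consider rounds with $g_t\le\max\{4D_t,2\eta\}$. Each costs at most $2\eta+\min\{1,4D_t\}$. Fix $r\le t$, and let $H$ be the smallest handicap of a reliable arm among the $r$ best available arms. By Lemma 1, $\mathbb P(H>y)\le e^{-\eta ry/2}$ for $0\le y\le1$. Therefore
$$\mathbb E\min\{1,4D_t\}\le4\Delta_t^{(r)}+16\,\mathbb E\min\{1,H\}\le4\Delta_t^{(r)}+\frac{32}{\eta r}.$$
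These rounds contribute at most $2\eta T+32\sum_t\phi_t$.

In every remaining round, $g_t>2\eta$ and the pulled arm $j$ satisfies
$$\text{index of }j>m_t-g_t/4=q_j+\tfrac34g_t.\tag{6}$$
Split time into blocks of length $W=\lceil\eta^{-2}\rceil\le2\eta T$, numbered from 1. For an arm $j$ arriving in block $b$, define the deterministic quantities
$$e_j=(b+1)W,\qquad\delta_j=m_j-q_j,\qquad\delta'_j=m_{e_j}-q_j.$$
We divide the remaining rounds into three cases. Terms with a zero gap are omitted from the sums.

**Case 1 ($t\le e_j$).** Here $\delta_j\le g_t\le\delta_j+m_t-m_{t-2W}$. By (6), Property 2 and Lemma 2, the expected contribution is at most
$$2W+\sum_j\delta_j\,\mathbb EY_j(3\delta_j/4)\le20\eta T.$$

**Case 2 ($t>e_j$ and $g_t\le4\delta'_j$).** Here $g_t\ge\delta'_j$. By (6), the expected contribution is at most
$$\sum_j4\delta'_j\,\mathbb EY_j(3\delta'_j/4)\le64\eta T.$$

**Case 3 ($t>e_j$ and $g_t>4\delta'_j$).** Assign the round to the scale $x\in\{\eta,2\eta,4\eta,\dots\}$ with $2x<g_t\le4x$. Note that $x<1$. Call a complete block *$x$-congested* if each of its pulls is of an arm whose index exceeds its quality by more than $x$.

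Indices never increase. So, throughout block $b+1$, arm $j$ was available with an index above
$$q_j+\tfrac34g_t>m_{e_j}+\tfrac12g_t>m_{e_j}+x.$$
Every arm pulled in that block had at least as large an index, and had quality at most $m_{e_j}$. Thus block $b+1$ is $x$-congested.

Fix $x$, and let $E_b$ be the event that block $b+1$ is $x$-congested. Let $Z_b$ be the sum of $Y_j(x)$ over the arms arriving in block $b$. By (6), the rounds at this scale cost at most $4x\sum_bZ_b\mathbf 1_{E_b}$. This sum has at most $T/W$ terms.

Each congested block uses $W$ of the pulls counted by $\sum_jY_j(x)$. Lemma 2 and independence across arms therefore give
$$\sum_b\mathbb P(E_b)\le\frac{12\eta T}{xW},\qquad \mathbb EZ_b\le\frac{12\eta W}x,\qquad \operatorname{Var}Z_b\le\frac{289\eta W}{x^3}.$$
Whatever the dependence between $Z_b$ and $E_b$, we have $\mathbb E[Z_b\mathbf 1_{E_b}]\le\mathbb EZ_b\,\mathbb P(E_b)+\sqrt{\operatorname{Var}Z_b}$. As $W^{-1/2}\le\eta$, the expected cost at scale $x$ is at most
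$$\eta T\Big(576\,\frac\eta x+68\sqrt{\frac\eta x}\Big).$$
Summing over the scales gives at most $1385\eta T$.

Adding the four contributions proves the theorem. ∎

The next lemma is the only place where recency enters the upper bound.

**Lemma 3.** *For every instance and every integer $k\ge1$,*
$$\sum_{t=1}^T\phi_t\le\frac{4k}\eta+\frac8k\sum_{t=1}^T\min\{X_t,k\}.$$

*Proof.* Put $w=\lceil k/\eta\rceil\le2k/\eta$. For $t\ge w$, let $r$ be the number of records in the window $(t-w,t]$. Each has quality at least $m_{t-w}$. With $1/0=\infty$, it follows that
$$\phi_t\le m_t-m_{t-w}+\min\{1,1/(\eta r)\}.$$

During the window, the latest record takes at most $r+1$ values. So at most $(r+1)z$ of its rounds $u$ have $X_u\le z$. Taking $z=w/(2r+2)$ gives
$$\sum_{u=t-w+1}^t\min\Big\{1,\frac{X_u}k\Big\}\ge\frac w2\min\Big\{1,\frac1{2\eta(r+1)}\Big\}\ge\frac w8\min\Big\{1,\frac1{\eta r}\Big\}.$$
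Now sum over $t\ge w$. Each $u$ lies in at most $w$ windows. The terms $m_t-m_{t-w}$ add at most $w$, by Property 2, and so do the rounds $t<w$. ∎

**Theorem 3.** *For $T^{-1/3}\le\eta\le1$, every tail $G$ and every integer $k\ge1$,*
$$\mathcal R_{\text{RH-Moss}}(T,G)\le1500\,\eta T+128\,k/\eta+256\,T\bar G(k).\tag{7}$$
*With $\eta=\min\{1,\Gamma/T\}$, the regret is at most $2^{11}\Gamma(T,G)$.*

*Proof.* The recency assumption gives $\mathbb E\min\{X_t,k\}\le k\bar G(k)$. So (7) follows from Theorem 2 and Lemma 3.

The stated $\eta$ is allowed by (2), and $\eta T\le\Gamma$. For the $k$ attaining $\Gamma$, we have $k/\eta=\max\{k,kT/\Gamma\}\le\sqrt{kT}$. Hence (7) is at most $1756\,\Gamma$. ∎

#### 5.2.1 Sub-exponential tail

Let $G(s)=e^{-\lambda s}$ with $1/T\le\lambda\le1$. Then $G(1)\ge1/e$ and $\bar G(k)=\Theta(\min\{1,1/(\lambda k)\})$. The two terms of $\Gamma$ balance at $k=\Theta((T/\lambda^2)^{1/3})$, so
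$$\mathcal R^*(T,G)=\Theta\big((T^2/\lambda)^{1/3}\big).$$

#### 5.2.2 Sub-Pareto tail

Let $G_\beta(s)=s^{-\beta}$ for $s\ge1$. For fixed $\beta$, the average $\bar G_\beta(k)$ has order $k^{-\beta}$ if $\beta<1$, order $\log(2k)/k$ if $\beta=1$, and order $1/k$ if $\beta>1$. Balancing gives
$$\mathcal R^*(T,G_\beta)=\begin{cases}\Theta(T^{(1+\beta)/(1+2\beta)}),&\beta<1,\\ \Theta((T^2\log T)^{1/3}),&\beta=1,\\ \Theta(T^{2/3}),&\beta>1.\end{cases}$$
For $\beta<1$, the functions $G_\beta$ and $\bar G_\beta$ have the same order. This is why the exponent of [1] reappears.

### 5.3 Important Observations

**Observation 1.** *Theorem 1 remains true if all qualities must be distinct.*

*Proof.* Add $j\xi$ to $q_j$. For small $\xi>0$, this removes all ties and leaves the records unchanged. The regret of any algorithm is continuous in $\xi$, so we may let $\xi\to0$. ∎

**Observation 2.** *Regret $O(\Gamma(T,G))$ is attainable without knowing $T$.*

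*Proof.* Restart at rounds $1,2,4,\dots$, and use in each epoch only the arms that arrive in it. A record of the whole instance is also a record of its epoch, so Theorem 3 applies to each epoch. The last epoch may be padded with arms of quality 1.

In the $u$th round of an epoch, its own benchmark differs from $m_t$ only if $X_t>u$. For an epoch of length $L$, this costs at most $L\bar G(L)\le\Gamma(L,G)$.

Finally, $\Gamma(L,G)\le2\sqrt{L/T}\,\Gamma(T,G)$ for $L\le T$. To see this, use the minimizer $k$ for $T$ if $k\le L$, and use (2) otherwise. The epoch bounds thus sum geometrically. ∎

## 6 Extensions

### 6.1 Unknown Tail Parameter

Ghalme et al. measure the cost of parametric uncertainty by the ratio of the regret with an inexact parameter to the regret with the true one. We determine the best such ratio under recency when nothing is known about $\beta$.

Let $\mathcal I_0$ be the instance in which odd arms always pay $1/2$ and even arms always pay 0. It obeys every $G_\beta$.

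**Theorem 4.**

1. *Let $1\le B\le T/256$. If $\mathcal R_A(T,\mathcal I_0)\le B$, then $\mathcal R_A(T,G_\beta)\ge TB^{-\beta/(1+\beta)}/96$ for all $\beta\in(0,1)$.*
2. *Let $T^{2/3}\le B\le T$. For all $\beta\in(0,1)$, RH-Moss with $\eta=B/T$ has regret $O\big((B+TB^{-\beta/(1+\beta)})/(1-\beta)\big)$ under $G_\beta$, with a universal constant.*
3. *Consequently,*
$$\inf_A\ \sup_{\beta>0}\ \frac{\mathcal R_A(T,G_\beta)}{\mathcal R^*(T,G_\beta)}=\Theta(T^{1/36}).$$

*Proof.* **Part 1.** Put $y=(8B)^{1/(1+\beta)}>2$. Choose an even integer $s\in[y,2y]$, and let $N=\lceil s^\beta\rceil\le4y^\beta$. Then $8B\le Ns\le64B\le T/4$.

Take $N$ consecutive blocks of length $L=\lfloor T/N\rfloor$. A *cell* is the set of arms in one block with one even residue modulo $s$. Choose one of the $Ns/2$ cells uniformly. Modify $\mathcal I_0$ so that this cell, and all arms after its block, always pay 1.

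We always have $X_t\le s$, and $X_t>2$ only in the chosen block. Since $1/N\le s^{-\beta}$, this law obeys $G_\beta$.

On $\mathcal I_0$, the algorithm makes at most $2B$ pulls of even arms in expectation. It therefore touches the chosen cell with probability at most $4B/(Ns)\le1/2$. When it does not, it behaves identically on the modified instance until the end of the chosen block, and loses at least $(L-s)/2$. Its expected regret is thus at least
$$\frac{L-s}4\ge\frac T{8N}\ge\frac T{96}B^{-\beta/(1+\beta)}.$$

**Part 2.** Apply (7) with $k=\lceil B^{1/(1+\beta)}\rceil$, using $\bar G_\beta(k)\le2k^{-\beta}/(1-\beta)$.

**Part 3.** Put $B=T^{25/36}$, with $T$ large. If $\mathcal R_A(T,\mathcal I_0)>B$, the ratio at $\beta=2$ is $\Omega(T^{1/36})$. Otherwise, Part 1 gives regret $\Omega(T^{31/36})$ at $\beta=1/4$, where the minimax regret is $\Theta(T^{30/36})$.

For the upper bound, run RH-Moss with $\eta=B/T$, and write $z=\beta/(1+\beta)$. Theorem 1, (2) and $\bar G_\beta(k)\ge k^{-\beta}$ give
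$$\mathcal R^*(T,G_\beta)\ge2^{-14}\max\{T^{2/3},T^{1/(1+z)}\}.$$
By the arithmetic-geometric mean inequality,
$$1-\frac{25}{36}z-\frac1{1+z}=\frac{61}{36}-\Big(\frac{25}{36}(1+z)+\frac1{1+z}\Big)\le\frac1{36}.$$
So Part 2 gives a ratio $O(T^{1/36})$, uniformly for $\beta\le4/5$. For larger $\beta$ we have $G_\beta\le G_{4/5}$. The regret is then $O(B+T^{56/81})=O(B)$, and the ratio is again $O(T^{1/36})$. ∎

### 6.2 Arbitrary Orderings

Suppose that in each round the learner is shown an ordering of the available arms. The orderings are drawn together with the instance and may change freely between rounds. In this subsection, $X_t$ is the position of the first best available arm in the ordering of round $t$.

The condition $\mathbb P(X_t>s)\le G(s)$ now includes recency. It also includes the assumption of [1]: under oldest-first, $X_t$ is at most the arrival time of the overall best arm.

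**Theorem 5.** *Fix $\beta\ne1$, and suppose $\mathbb P(X_t>s)\le G_\beta(s)$ for all $t$ and $s$. For arbitrary orderings, regret $O(T^{\max\{2/3,\,(1+\beta)/(1+2\beta)\}})$ is attainable.*

*Proof.* Use blocks of length $L$, and set
$$\gamma=\frac{1+\beta}2,\qquad k=\lceil L^{1/(1+\beta)}\rceil,\qquad H=\sum_{j\le k}(k/j)^\gamma.$$
At the first round $\tau$ of a block, take the top $k$ arms, or all arms if there are fewer. Run Unbalanced Moss on them with $B_i=\min\{L,H+L(i/k)^\gamma\}$.

Since $\sum_jL/B_j\le H$, Property 3 applies. The block's regret relative to $m_\tau$ is at most
$$252\big(H+L\,\mathbb E\min\{1,(X_\tau/k)^\gamma\}\big).$$
Also, $\mathbb P(X_\tau>y)\le(y/2)^{-\beta}$ for all real $y>0$.

If $\beta<1$, then $\beta<\gamma<1$. So $H=O(k)$, and the expectation is at most $\int_0^1(ku^{1/\gamma}/2)^{-\beta}du=O(k^{-\beta})$. If $\beta>1$, then $1<\gamma<\beta$, so $H=O(k^\gamma)$ and $\mathbb EX_\tau^\gamma=O(1)$.

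In both cases, a block costs $O(L^\theta)$ with $\theta=\max\{1/2,1/(1+\beta)\}$. By Property 2, replacing $m_\tau$ by $m_t$ adds at most $L$ overall. The total is $O(TL^{\theta-1}+L)$. Take $L=\lceil T^{1/(2-\theta)}\rceil$. ∎

Together with Section 5.2.2, this shows that the sub-Pareto bound of [1] extends to all orderings if and only if $\beta<1$. At $\beta=1$, the factor $(\log T)^{1/3}$ already rules it out.

### 6.3 Which Assumptions Permit Sub-linear Regret?

Let $\mathcal P_T$ be any nonempty family of laws on sets $\mathcal S\subseteq\{1,\dots,T\}$ containing 1. Let $\mathcal R^*(\mathcal P_T)$ be the minimax regret when the only assumption is that the set of records has a law in $\mathcal P_T$.

For a shortlist $Q$ of arms and a record $r\in\mathcal S$, define the delay
$$d(Q,\mathcal S,r)=\min\big(\{j\in Q\cap\mathcal S:j\ge r\}\cup\{T+1\}\big)-r.$$
Put $h_T(\alpha)=\inf_Q\sup_{(\mathcal S,r)}\mathbb E\,d(Q,\mathcal S,r)$. The infimum is over random shortlists with $\mathbb E|Q|\le\alpha T$. The supremum is over random pairs, independent of $Q$, for which $\mathcal S$ has a law in $\mathcal P_T$. This quantity involves no rewards and no feedback.

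**Theorem 6.** *For a universal constant $C$ and all $\alpha\in[1/T,1]$,*
$$\alpha h_T(\alpha)-1\le\mathcal R^*(\mathcal P_T)\le h_T(\alpha)+C\alpha^{1/3}T.$$
*Hence $\mathcal R^*(\mathcal P_T)=o(T)$ if and only if $h_T(\alpha)=o(T)$ for every fixed $\alpha\in(0,1]$.*

*Proof.* **Upper bound.** Draw $Q$. Let $m_t^Q$ be the best quality among its arms available in round $t$, or 0 if there are none. Restart Moss on these arms every $L=\lceil\alpha^{1/3}T\rceil$ rounds, pulling arm 1 if there are none. By Property 2 and Jensen's inequality, the regret relative to $m_t^Q$ is $O(L+(T/L)\sqrt{\alpha TL})=O(\alpha^{1/3}T)$.

For $y<m_T$, the first arm $r(y)$ with quality above $y$ is a record. All later records also have quality above $y$. Thus
$$\sum_t(m_t-m_t^Q)=\int_0^{m_T}\#\{t:m_t^Q\le y<m_t\}\,dy\le\int_0^{m_T}d(Q,\mathcal S,r(y))\,dy.$$
Take expectations, and then the infimum over $Q$.

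**Lower bound.** Fix an algorithm, and mark each round independently with probability $\alpha$. Simulate the algorithm with all rewards equal to zero. Let $Q$ be the set of arms it pulls in marked rounds. Then $\mathbb E|Q|\le\alpha T$.

Given an independent pair $(\mathcal S,r)$, use Bernoulli rewards. The quality is 0 outside $\mathcal S$, is $\xi\in(0,\alpha)$ on members of $\mathcal S$ before $r$, and is $\alpha$ on the other members. The record set is exactly $\mathcal S$. By continuity, it suffices to bound the regret at $\xi=0$.

Let a pull of an arm of quality $\alpha$ pay 1 exactly when the round is marked. Let $\tau$ be the first round that pays 1, or $T+1$ if there is none. With the same internal randomness, the real and simulated runs pull the same arms through round $\tau$. Hence $\tau-r\ge d(Q,\mathcal S,r)$.

Up to round $\tau$, the expected number of pulls of quality $\alpha$ is $\mathbb P(\tau\le T)/\alpha\le1/\alpha$. Every other round in $[r,\tau)$ costs $\alpha$. The regret is therefore at least $\alpha\,\mathbb E\,d(Q,\mathcal S,r)-1$. Take the supremum over $(\mathcal S,r)$. ∎

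## 7 Additional Related Work

The benchmark of the best available arm comes from sleeping bandits [9]. For arriving arms, Zheng, Xu and Yang [10] prove regret $O(\sqrt{KT\log K})$ under conditions on how the gaps evolve. This is vacuous when $K=T$. Qi et al. [11] study ballooning bandits with side observations between similar arms, which our learner does not have. Braverman et al. [12] study a different notion of recency, in which arms expire from a sliding window and memory is limited. Liu and Ho [13] drop arriving arms at random, and random handicaps are a graded form of that idea.

Theorem 2 is closest to work on fixed arm sets with many good arms. Zhu and Nowak [14], building on Hadiji [15], adapt to an unknown number of best arms, within a factor $(\log T)^{5/2}$ of the optimal trade-off. Theorem 4 follows their way of expressing adaptation as a trade-off. Ji et al. [16] remove the logarithms when the number of best arms is known. Theorem 2 competes with all ranks $r$ at once, while the ranking and the gaps change, and loses only a constant. This precision is what determines the rate at $\beta=1$.

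The exponent $2/3$ is familiar from bandits with a variation budget [4]. Here every arm is stationary, and the role of the budget is played by the fact that $m_t$ can rise by at most one.

## 8 Discussion and Future Work

Knowing that the best arm is recent suffices for sub-linear regret, even with one arrival per round. The optimal rate is the BL-Moss bound with the tail replaced by its running average. For Pareto tails with $\beta<1$, this changes only a constant. For light tails, it raises the exponent to $2/3$.

Several questions remain. We have not optimized the constants, and our bounds do not match when $G(1)$ tends to zero. Theorem 4 settles adaptation within the sub-Pareto family, but not across all tails, where it may help to learn $\eta$ during play. Finally, Theorem 6 decides whether sub-linear regret is possible for a general family of record laws, but leaves the exact rate open.

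## References

1. G. Ghalme, S. Dhamal, S. Jain, S. Gujar and Y. Narahari. Ballooning multi-armed bandits. *Artificial Intelligence* 296:103485, 2021. arXiv:2001.10055.
2. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
3. T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.
4. O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NIPS*, 2014.
5. M. Ammar and J. Wong. The design of teletext broadcast cycles. *Performance Evaluation* 5, 1985.
6. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
8. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS* 71, 2005.
9. R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning* 80, 2010.
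10. D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.
11. H. Qi et al. Graph feedback bandits on similar arms: with and without graph structures. Preprint, 2025.
12. V. Braverman, C. Wang, L. Wang and S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977.
13. Y. Liu and C.-J. Ho. Incentivizing high quality user contributions: new arm generation in bandit learning. *AAAI*, 2018.
14. Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
15. H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
16. K. Ji, Q. Di, Q. Zhao and Q. Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.

## Appendix A: Omitted Proofs

We drop the arm subscript.

**Proof of Lemma 1.** This is the usual peeling argument for Moss [2, 3]. Fix $\epsilon$. If the arm is unreliable, then $q-\hat q_n>c(n,\epsilon)+3\epsilon$ for some $n\ge1$. For $2^i\le n<2^{i+1}$, this implies
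$$n(q-\hat q_n)>\sqrt{2^i\log^+\frac1{2^{i+1}\epsilon^2}}+3\cdot2^i\epsilon.$$
By Property 1, the probability that this happens for some $n$ in that range is at most
$$2^{i+1}\epsilon^2e^{-9\cdot2^i\epsilon^2}\le4\epsilon^2\int_{2^{i-1}}^{2^i}e^{-9u\epsilon^2}du.$$
The sum over $i\ge0$ is at most $4/9$. ∎

**Proof of Lemma 2.** Since $U$ is nonincreasing, $Y(x)>n$ exactly when $U(n)>q+x$. For $n=0$, this requires $\epsilon<1$, which has probability $\eta$.

For $n\ge1$, it requires either $c(n,\epsilon)>x/2$ or $\hat q_n-q>x/2+\epsilon$. The first alternative forces $\epsilon<n^{-1/2}e^{-nx^2/8}$. By Property 1, the second has probability at most
$$\eta\int_0^\infty e^{-2n(x/2+\epsilon)^2}d\epsilon\le\eta e^{-nx^2/2}\sqrt{\pi/(8n)}.$$
Hence $\mathbb P(Y(x)>n)\le2\eta n^{-1/2}e^{-nx^2/8}$.

For $a>0$, comparison with an integral gives $\sum_{n\ge1}n^{-1/2}e^{-an}\le\sqrt{\pi/a}$. Therefore
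$$\mathbb EY(x)\le\eta+2\eta\sqrt{8\pi}/x\le12\eta/x.$$
Using also $2n+1\le3n$ and $ne^{-nx^2/16}\le6/x^2$ for $n\ge1$, we get
$$\mathbb EY(x)^2=\sum_{n\ge0}(2n+1)\mathbb P(Y(x)>n)\le\eta+\frac{36\sqrt{16\pi}\,\eta}{x^3}\le\frac{289\eta}{x^3}.\qquad∎$$
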